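\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\rr}{\mathbb R}
\newcommand{\nn}{\mathbb N}
\newcommand{\cc}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Limits of the weak internal stabilization of a clamped\\ Bresse system by unbounded damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{NW}, Noun and Wehbe damp the shear angle of the Bresse system by a term $a(x)\psi_t$ with $a$ bounded. For unequal wave speeds they obtain the energy decay rates $t^{-1}$ if $\kappa=\kappa_0$ and $t^{-1/2}$ otherwise. We ask how far these rates can be improved when $a$ ranges over all nonnegative locally integrable functions. The ends are clamped, and the vertical and shear-angle waves are assumed to have different speeds. If $\kappa=\kappa_0$ and the opening angle of the arch is not a multiple of $\pi$, the best rate is $t^{-4/3}$. If $\sqrt{\kappa_0/\kappa}$ is not an integer, the best rate is $t^{-4/7}$ when the three speeds are distinct, and $t^{-1}$ when the shear-angle and longitudinal speeds agree. In each of these cases the inverse square of the distance to the ends attains the rate, and no coefficient does better.

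\medskip
\noindent\textbf{R\'esum\'e.}
On optimise la d\'ecroissance de l'\'energie d'une poutre de Bresse encastr\'ee parmi tous les amortissements visqueux positifs et localement int\'egrables de la rotation, les ondes verticales et de rotation ayant des vitesses diff\'erentes. Si $\kappa=\kappa_0$ et si l'angle d'ouverture n'est pas multiple de $\pi$, le meilleur taux est $t^{-4/3}$. Si $\sqrt{\kappa_0/\kappa}$ n'est pas entier, il vaut $t^{-4/7}$ pour trois vitesses distinctes, et $t^{-1}$ lorsque les ondes de rotation et longitudinales ont m\^eme vitesse.
\end{abstract}

\bigskip
\noindent{\large\bf I- Abridged Version}

\section{Introduction}

This note is concerned with the fastest decay that a viscous damping of the shear angle can produce in a circular arch. The model is the Bresse system on $(0,L)\times(0,\infty)$,
\begin{align}
\rho_1\varphi_{tt}-\kappa(\varphi_x+\psi+l\omega)_x-\kappa_0l(\omega_x-l\varphi)&=0,\label{b1}\\
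\rho_2\psi_{tt}-b\psi_{xx}+\kappa(\varphi_x+\psi+l\omega)+a(x)\psi_t&=0,\label{b2}\\
\rho_1\omega_{tt}-\kappa_0(\omega_x-l\varphi)_x+\kappa l(\varphi_x+\psi+l\omega)&=0,\label{b3}
\end{align}
with clamped ends,
\begin{equation}\label{bc}
\varphi=\psi=\omega=0\qquad\text{at }x=0,L.
\end{equation}
The unknowns are the vertical displacement $\varphi$, the shear angle $\psi$ and the longitudinal displacement $\omega$. The constants $\rho_1,\rho_2,\kappa,\kappa_0,b$ and the curvature $l$ are positive. The coefficient $a\ge0$ is only required to lie in $L^1_{\rm loc}(0,L)$, so it may have any growth at the ends. The three wave speeds are
\[
c_1=\sqrt{\kappa/\rho_1},\qquad c_2=\sqrt{b/\rho_2},\qquad c_3=\sqrt{\kappa_0/\rho_1}.
\]

For constant $a$, Alabau-Boussouira, Mu\~noz Rivera and Almeida J\'unior \cite{AMA} proved exponential stability at equal speeds and polynomial stability otherwise. Fatori and Monteiro \cite{FM} found an optimal polynomial rate for constant $a$, under a condition on the elastic constants. Noun and Wehbe \cite{NW} treated bounded coefficients that have a positive lower bound on some interval. For unequal speeds their estimate is $E(t)\le Ct^{-1}\norm{U_0}^2_{D(\cA)}$ if $\kappa=\kappa_0$ and $E(t)\le Ct^{-1/2}\norm{U_0}^2_{D(\cA)}$ if $\kappa\ne\kappa_0$, and they mention optimality as an open question. Lower bounds are harder under \eqref{bc} than under mixed conditions, because the trigonometric ansatz fails. For the clamped thermoelastic analogue, even the lack of exponential stability is a recent result of de Lima \cite{dL}, who corrects the ansatz within one wavelength of the ends.

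Unbounded coefficients have been studied for a single wave equation. Castro and Cox \cite{CC} showed that the damping $2/x$ stops a string in finite time, and Freitas, Hefti and Siegl \cite{FHS} analysed the other multiples of $1/x$. Unbounded damping can also slow the decay, by overdamping \cite{FST} or, on the torus, by reflection \cite{KW}. We know of no earlier work that optimizes the rate of \eqref{b1}--\eqref{bc} over unbounded coefficients.

Here we assume $c_1\ne c_2$. Outside the exceptional values of $lL$ and $\kappa_0/\kappa$ listed in Section~\ref{s:res}, we show that both rates of \cite{NW} can be improved, and we determine the best rate exactly.

The exponents come from a competition between two effects. The shear force of a wave of frequency $\lambda$ is absorbed most efficiently where $a$ is of order $\lambda$, which favours a strong singularity. But if $a$ violates a Hardy inequality, the system is overdamped and has no decay rate at all. The inverse square of the distance to the ends is the critical profile. The main difficulty is to exclude irregular coefficients, for instance rows of narrow, strong dampers whose gaps resonate with the undamped waves. We do this by a bound on the energy that a moving pulse can give to a damped string, with a constant \emph{independent of the damping} (Lemma~\ref{l:pulse}). Its proof uses the positivity of the telegraph system, which underlies the stochastic model of Goldstein and Kac \cite{Kac}.

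\section{Energy decay rate}\label{s:res}

Let $\cA$ be the generator and $E(t)$ the energy, both defined in Section~\ref{s:set}. As in \cite{NW}, the data are measured in the graph norm. We put
\[
\cE_a(t)=\sup\{E(t):\ \norm{U_0}_{D(\cA)}\le1\},\qquad d(x)=\min(x,L-x).
\]
The standing assumption $c_1\ne c_2$ leaves three cases. To each we attach an exponent $\nu(\gamma)$, $1\le\gamma\le2$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c}
\text{case}&\text{speeds}&\nu(\gamma)&\text{rate in \cite{NW}}&t^{-2/\nu(2)}\\ \hline
\text{(A)}&c_1=c_3\ne c_2&1+1/\gamma&t^{-1}&t^{-4/3}\\
\text{(B)}&\text{pairwise distinct}&3+1/\gamma&t^{-1/2}&t^{-4/7}\\
\text{(C)}&c_2=c_3\ne c_1&2&t^{-1/2}&t^{-1}
\end{array}
\]

We begin with the examples. Their support may be an arbitrarily small neighbourhood of the two ends.

\begin{theorem}[Improved decay rate]\label{t:up}
Assume $c_1\ne c_2$, and in case {\rm(A)} assume $lL\notin\pi\nn$. Let $1<\gamma\le2$. Suppose that, for some $a_0,a_1,\delta_0>0$,
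\begin{equation}\label{prof}
0\le a\le a_1d^{-\gamma}\ \text{ on }(0,L),\qquad a\ge a_0d^{-\gamma}\ \text{ where }d<\delta_0.
\end{equation}
Then there is $C>0$ such that $\cE_a(t)\le Ct^{-2/\nu(\gamma)}$ for all $t>0$.
\end{theorem}

The condition $lL\notin\pi\nn$ is also imposed in \cite{NW}. The main result says that nothing does better than $\gamma=2$.

\begin{theorem}[Limit of the decay rate]\label{t:low}
Assume $c_1\ne c_2$, and in cases {\rm(B)} and {\rm(C)} assume $\sqrt{\kappa_0/\kappa}\notin\nn$. For every nonnegative $a\in L^1_{\rm loc}(0,L)$ there is $c>0$ such that
\[
\cE_a(t)\ge c\,t^{-2/\nu(2)}\qquad\text{for all }t\ge1.
\]
If moreover, for some $\gamma\in[1,2]$,
\begin{equation}\label{mass}
\int_\delta^{L-\delta}a\,dx=O(\delta^{1-\gamma})\qquad(\delta\to0),
\end{equation}
then the same inequality holds with $\nu(\gamma)$ in place of $\nu(2)$.
\end{theorem}

Under the hypotheses of both theorems, the coefficients \eqref{prof} therefore have the exact rate $t^{-2/\nu(\gamma)}$, and the last column of the table is the best rate over all $a$. Taking $\gamma=1$ in Theorem~\ref{t:low} shows that in cases (A) and (B) no integrable coefficient improves on \cite{NW}. Case (C) arises from the usual physical expressions for the constants, which give $b/\rho_2=\kappa_0/\rho_1$. There the strength of the singularity has no effect on the exponent.

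We do not treat $c_1=c_2$ or mixed boundary conditions, and we do not determine the best rate at the excluded values of $lL$ and $\kappa_0/\kappa$.

\bigskip
\noindent{\large\bf II- Detailed Version}

\section{Setting of the problem}\label{s:set}

Function spaces are over $(0,L)$ and $\norm{\cdot}$ is the $L^2$ norm. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on $a$, except in Lemma~\ref{l:pulse}. For $U=(\varphi,\psi,\omega,u,v,z)$ in $\HH=(H^1_0)^3\times(L^2)^3$, introduce the shear force, bending moment and axial force
\[
Q=\kappa(\varphi'+\psi+l\omega),\qquad R=b\psi',\qquad N=\kappa_0(\omega'-l\varphi),
\]
and set
\[
\norm U_\HH^2=\kappa^{-1}\norm Q^2+b^{-1}\norm R^2+\kappa_0^{-1}\norm N^2+\rho_1\norm u^2+\rho_2\norm v^2+\rho_1\norm z^2 .
\]
This norm is equivalent to the usual one, since $(\varphi,\psi,\omega)$ is recovered from $(Q,R,N)$ by solving a Cauchy problem from $x=0$. Let $V=\{f\in H_0^1:\sqrt a f\in L^2\}$, with its natural norm, and
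\begin{gather*}
\cA U=\Big(u,\ v,\ z,\ \frac{Q'+lN}{\rho_1},\ \frac{R'-av-Q}{\rho_2},\ \frac{N'-lQ}{\rho_1}\Big),\\
D(\cA)=\{U\in\HH:\ u,z\in H^1_0,\ v\in V,\ Q,N\in H^1,\ R'-av\in L^2\}.
\end{gather*}
Here $R'-av$ is regarded as an element of $V'\supset L^2$. For bounded $a$ this is the operator $\cA_2$ of \cite{NW}. We have
\begin{equation}\label{diss}
\re(\cA U,U)_\HH=-\norm{\sqrt a\,v}^2 .
\end{equation}
The operator $I-\cA$ is onto, by the Lax--Milgram lemma applied to $(u,v,z)\in H_0^1\times V\times H^1_0$. Hence $\cA$ generates a contraction semigroup. The energy is $E(t)=\frac12\norm{e^{t\cA}U_0}_\HH^2$. The function $\cE_a$ is nonincreasing and comparable to $\norm{e^{t\cA}(I-\cA)^{-1}}^2$.

We use two published results on bounded $C_0$-semigroups in Hilbert space.
\begin{itemize}
\item[(BD)] If $\norm{e^{t\cA}(I-\cA)^{-1}}\to0$ as $t\to\infty$, then $i\rr\subset\rho(\cA)$ \cite[Theorem 1.1]{BD}.
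\item[(BT)] If $i\rr\subset\rho(\cA)$ and $\norm{(i\lambda-\cA)^{-1}}=O(|\lambda|^\nu)$ as $\lambda\to\pm\infty$, with $\nu>0$, then $\norm{e^{t\cA}\cA^{-1}}=O(t^{-1/\nu})$ \cite[Theorem 2.4]{BT}.
\end{itemize}

\begin{lemma}\label{l:hardy}
If $\cE_a(t)\to0$, then $a$ is not almost everywhere zero and
\begin{equation}\label{hardy}
\norm{\sqrt a f}\lesssim\norm{f'}\qquad(f\in H^1_0).
\end{equation}
Inequality \eqref{hardy} implies \eqref{mass} with $\gamma=2$. If \eqref{hardy} holds and $a>0$ on some interval, then $i\rr\subset\rho(\cA)$.
\end{lemma}

\begin{proof}
Let $\cE_a(t)\to0$. The energy is not conserved, so $a\ne0$. By (BD), $\cA$ is onto. The second component of $\cA U$ lies in $V$, so $V=H_0^1$, and the closed graph theorem gives \eqref{hardy}. Taking $f=\min(1,d/\delta)$ in \eqref{hardy} gives \eqref{mass} with $\gamma=2$.

For the last claim let $\lambda\in\rr$. Eliminating the velocities turns $(i\lambda-\cA)U=F$ into a variational problem on $(H_0^1)^3$. Its form is the sum of the elastic form, the term $i\lambda\int a\psi\bar\chi$ (bounded by \eqref{hardy}), and a compact term that vanishes for $\lambda=0$. So the problem is Fredholm of index zero, and uniquely solvable if $\lambda=0$.

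Let $\cA U=i\lambda U$ with $\lambda\ne0$. By \eqref{diss}, $av=0$. Thus $U$ solves a differential system with constant coefficients and is analytic. As $\psi$ vanishes on an interval, $\psi=0$, and then $Q=0$. The remaining equations are
\[
\varphi'=-l\omega,\qquad \rho_1\lambda^2\varphi=-lN,\qquad N'=-\rho_1\lambda^2\omega .
\]
The last two give $\varphi'=l\omega$. Hence $\omega=0$, $\varphi=0$ and $U=0$.
\end{proof}

\emph{From now on we assume \eqref{hardy} and $a\ne0$}, unless stated otherwise.

Let $\lambda\in\cc$ and $(i\lambda-\cA)U=F=(f_1,\dots,f_6)$. Put $(\Phi,\Psi,\Omega)=-i(u,v,z)$ and
\[
X=(\Phi,Q,\Omega,N)^{\top},\qquad Y=(\Psi,R),\qquad \norm Y_a=\norm\Psi+\norm R+\norm{\sqrt a\,\Psi}.
\]
With $\mathbf e=(1,0,0,0)^\top$, the resolvent equation becomes
\begin{gather}
X'=M(\lambda)X-\Psi\mathbf e+H,\label{X}\\
\cL_\lambda Y:=\big(\Psi'-\lambda R/b,\ \ R'+\rho_2\lambda\Psi-ia\Psi\big)=(0,Q)+g.\label{Y}
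\end{gather}
The matrix is
\[
M(\lambda)=\begin{pmatrix}0&\lambda/\kappa&-l&0\\-\rho_1\lambda&0&0&-l\\ l&0&0&\lambda/\kappa_0\\0&l&-\rho_1\lambda&0\end{pmatrix}=\lambda M_0+lM_1,\qquad
M_1=\begin{pmatrix}0&-I_2\\ I_2&0\end{pmatrix},
\]
and $M_0$ is block diagonal. The sources are
\[
H=\big(i(f_1'+f_2+lf_3),\,-\rho_1f_4,\,i(f_3'-lf_1),\,-\rho_1f_6\big)^\top,\qquad g=(if_2',\,-\rho_2f_5).
\]
Thus $\norm H+\norm g\lesssim\norm F_\HH$ and $\norm U_\HH\asymp\norm X+\norm Y$.

\section{Polynomial stability of the system}

We study \eqref{Y} and \eqref{X} separately, show that their coupling is weak, and then prove Theorem~\ref{t:up}. The four lemmas will also serve for Theorem~\ref{t:low}.

\begin{lemma}\label{l:scalar}
There is a half-strip $S=\{\re\lambda>\lambda_0,\ |\im\lambda|<\varepsilon_0\}$ with the following property. For $\lambda\in S$, $g\in(L^2)^2$ and $w\in L^2$, the equation $\cL_\lambda Y=g+(0,\sqrt a\,w)$ has a unique solution $Y\in H_0^1\times L^2$. It is holomorphic in $\lambda$, and $\norm Y_a\lesssim\norm g+\norm w$ uniformly on $S$.
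\end{lemma}

\begin{proof}
We first prove the estimate for large real $\lambda$. Put $\eta=\norm g+\norm w$. Test the second equation with $\bar\Psi$, use the first equation, and take imaginary parts. This gives
\begin{equation}\label{sd}
\norm{\sqrt a\,\Psi}^2\lesssim\eta\norm Y_a .
\end{equation}
Write $Y=Y^0+Y^1$, where $Y^0$ solves the homogeneous system without damping and $Y^0(L/2)=Y(L/2)$. With $\tilde w=w+i\sqrt a\,\Psi$, Duhamel's formula gives
\[
|Y^1(x)|\lesssim\norm g+\Big|\int_{L/2}^x\sqrt a\,|\tilde w|\Big| .
\]
The operator $f\mapsto\sqrt a\int_0^xf$ is bounded on $L^2(0,L/2)$: apply \eqref{hardy} to the primitive, extended evenly about $L/2$. So is its adjoint $f\mapsto\int_x^{L/2}\sqrt af$. The other half of the interval is treated in the same way. Therefore $\norm{Y^1}\lesssim\eta+\norm{\sqrt a\,\Psi}$.

Next, $\Psi^0=\alpha_+e^{i\lambda x/c_2}+\alpha_-e^{-i\lambda x/c_2}$. Fix a set $B$ of positive measure on which $a$ has a positive lower bound. For large $\lambda$, the Riemann--Lebesgue lemma gives
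\[
\norm{Y^0}\lesssim|\alpha_+|+|\alpha_-|\lesssim\norm{\Psi^0}_{L^2(B)}\lesssim\norm{\sqrt a\,\Psi}+\norm{Y^1}.
\]
With \eqref{sd} we obtain $\norm Y_a\lesssim\eta+(\eta\norm Y_a)^{1/2}$, which is the estimate. It extends to $|\im\lambda|<\varepsilon_0$ by absorption, because
\begin{equation}\label{diff}
(\cL_\lambda-\cL_{\lambda'})Y=(\lambda-\lambda')(-R/b,\rho_2\Psi).
\end{equation}

Eliminating $R$ leads to the operator $-b\partial_x^2+i\lambda a-\rho_2\lambda^2:H_0^1\to H^{-1}$, which is holomorphic in $\lambda$. For $\lambda\in S$, the form of $e^{-i\pi/4}(-b\partial_x^2+i\lambda a)$ has a coercive real part. So the operator is Fredholm of index zero, and the estimate makes it invertible.
\end{proof}

Let $G_\lambda f$ denote the solution of $\cL_\lambda Y=(0,f)$. By \eqref{diff}, for $\lambda\in S$, $|\lambda-\lambda'|\le1$ and $Y\in H^1_0\times L^2$,
\begin{equation}\label{shift}
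\cL_{\lambda'}Y=(0,f)\quad\Longrightarrow\quad\norm{G_\lambda f}_a\lesssim\norm Y_a .
\end{equation}
We enlarge $\lambda_0$ when necessary. The symbol $o(1)$ refers to $|\lambda|\to\infty$ in $S$, uniformly in the other variables.

\begin{lemma}\label{l:forced}
Fix $\sigma\in\rr$ with $|\sigma|\ne1/c_2$, and let $e_\lambda=e^{i\sigma\lambda x}$. For $\lambda\in S$ and $m\in H^2\cap H^1_0$,
\begin{equation}\label{forced}
\norm{G_\lambda(me_\lambda)}_a\lesssim\frac{\norm m+\norm{\sqrt a\,m}}{|\lambda|}+\frac{\norm{m'}}{|\lambda|^2}+\sum_{p=1}^2\frac{\norm{G_\lambda(m^{(p)}e_\lambda)}_a}{|\lambda|^p}\lesssim\frac{\norm m_{H^2}}{|\lambda|}.
\end{equation}
For $m\in H^1$ we have $\norm{G_\lambda(me_\lambda)}_a\le o(1)\norm m_{H^1}$.
\end{lemma}

\begin{proof}
Put $\theta=(\rho_2-b\sigma^2)^{-1}$, $\Psi_0=\theta\lambda^{-1}me_\lambda$ and $Y_0=(\Psi_0,b\Psi_0'/\lambda)$. Then
\[
\cL_\lambda Y_0=\Big(0,\ me_\lambda+b\theta\big(2i\sigma\lambda^{-1}m'+\lambda^{-2}m''\big)e_\lambda-ia\Psi_0\Big).
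\]
Lemma~\ref{l:scalar}, with $w=-i\sqrt a\,\Psi_0$ for the last term, gives the first inequality in \eqref{forced}. The second follows from the same lemma and \eqref{hardy}. Finally, the maps $m\mapsto G_\lambda(me_\lambda)$ are uniformly bounded on $L^2$ and tend to zero on a dense subspace. They therefore tend to zero uniformly on the unit ball of $H^1$, which is compact in $L^2$.
\end{proof}

Set $(\sigma_1,\sigma_2,\sigma_3,\sigma_4)=(1/c_1,-1/c_1,1/c_3,-1/c_3)$.

\begin{lemma}\label{l:matrix}
For $\lambda\in S$, the matrix $M(\lambda)$ has four simple eigenvalues $ik_j$, with $k_j=\sigma_j\lambda+O(1)$. Its eigenprojections $\Pi_j$ are uniformly bounded. If $\kappa=\kappa_0$, then
\begin{equation}\label{rot}
e^{xM(\lambda)}=e^{x\lambda M_0}\big(\cos(lx)I+\sin(lx)M_1\big).
\end{equation}
For $\xi\in\cc^4$, let $q_j(\xi)$ be the second component of $\Pi_j\xi$. If $\kappa\ne\kappa_0$, then $e^{xM(\lambda)}=e^{x\lambda M_0}+O(|\lambda|^{-1})$ for $|x|\le L$, and
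\begin{gather}
|q_1(\xi)|+|q_2(\xi)|\lesssim|\xi_1|+|\xi_2|+\frac{|\xi|}{|\lambda|},\qquad |q_3(\xi)|+|q_4(\xi)|\lesssim\frac{|\xi|}{|\lambda|},\label{qup}\\
|\xi|\lesssim|q_1(\xi)|+|q_2(\xi)|+|\lambda|\big(|q_3(\xi)|+|q_4(\xi)|\big).\label{qlow}
\end{gather}
\end{lemma}

\begin{proof}
If $\kappa=\kappa_0$, the diagonalizable matrices $M_0$ and $M_1$ commute, and $M_1^2=-I$. This gives \eqref{rot}. The $k_j$ are the numbers $\pm\lambda/c_1\pm l$, and the $\Pi_j$ do not depend on $\lambda$.

If $\kappa\ne\kappa_0$, then $M_0$ has the simple eigenvalues $i\sigma_j$. Its eigenprojections $\Pi_j^0$ act in the first block for $j=1,2$ and in the second block for $j=3,4$. In particular $\operatorname{tr}(\Pi_j^0M_1)=0$. Perturbation theory for $M_0+(l/\lambda)M_1$ gives $k_j=\sigma_j\lambda+O(|\lambda|^{-1})$ and $\Pi_j=\Pi_j^0+O(|\lambda|^{-1})$. This proves everything except \eqref{qlow}.

Let $\zeta=\Pi_j\xi$. By comparison with the eigenvectors of $M_0$, we have $|\zeta|\lesssim|\zeta_2|$ for $j=1,2$ and $|\zeta|\lesssim|\zeta_3|$ for $j=3,4$. The second row of $M(\lambda)^2\zeta=-k_j^2\zeta$ reads
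\[
2l\rho_1\lambda\,\zeta_3=(\lambda^2/c_1^2+l^2-k_j^2)\,\zeta_2 .
\]
Hence $|\zeta_3|\lesssim|\lambda||\zeta_2|$. Summing over $j$ gives \eqref{qlow}.
\end{proof}

\begin{lemma}\label{l:weak}
Let $\lambda\in S$ and $x_0\in[0,L]$. If $Z'=M(\lambda)Z+\tilde H$ with $\tilde H\in(L^2)^4$, then the second component $Z_2$ satisfies
\begin{equation}\label{small}
\norm{G_\lambda Z_2}_a\le o(1)\big(|Z(x_0)|+\norm{\tilde H}\big).
\end{equation}
Consequently, every solution of $(i\lambda-\cA)U=F$ satisfies
\begin{equation}\label{point}
\norm Y_a\le o(1)|X(x_0)|+C\norm F_\HH,\qquad \sup|X|+\norm U_\HH\lesssim|X(x_0)|+\norm F_\HH .
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta=|Z(x_0)|+\norm{\tilde H}$. Duhamel's formula gives $\sup|Z|\lesssim\eta$. We have $Z_2=\sum_jm_je^{i\sigma_j\lambda x}$, where $m_j=e^{-i\sigma_j\lambda x}q_j(Z)$, and
\[
m_j'=i(k_j-\sigma_j\lambda)m_j+e^{-i\sigma_j\lambda x}q_j(\tilde H).
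\]
So $\norm{m_j}_{H^1}\lesssim\eta$. If $|\sigma_j|\ne1/c_2$, we apply Lemma~\ref{l:forced}. Otherwise we are in case (C) with $j\in\{3,4\}$. Then $\norm{m_j}\lesssim\eta/|\lambda|$ by \eqref{qup}, and Lemma~\ref{l:scalar} suffices. This proves \eqref{small}.

Taking $Z=X$ and using \eqref{Y}, we get $\norm Y_a\le o(1)(|X(x_0)|+\norm\Psi)+C\norm F_\HH$. Absorbing $\norm\Psi$ gives the first part of \eqref{point}. Duhamel's formula for \eqref{X} then gives the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:up}]
Since $\gamma\le2$, Hardy's inequality gives \eqref{hardy}. So $i\rr\subset\rho(\cA)$ by Lemma~\ref{l:hardy}. Let $\lambda$ be real and large, let $(i\lambda-\cA)U=F$, and put $\cD=\norm{\sqrt a\,\Psi}^2+\norm F_\HH^2$. We shall find a point $x_0$ such that
\begin{equation}\label{goal}
|X(x_0)|^2\lesssim\lambda^{\nu(\gamma)}\cD .
\end{equation}
By \eqref{point} and \eqref{diss}, this implies $\norm U_\HH^2\lesssim\lambda^{\nu(\gamma)}(\norm F_\HH\norm U_\HH+\norm F_\HH^2)$, and hence $\norm U_\HH\lesssim\lambda^{\nu(\gamma)}\norm F_\HH$. Negative $\lambda$ follow by conjugation, and (BT) gives the theorem.

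We write $q_j=q_j(X(x_0))$. For $\zeta\in C_c^\infty(0,L)$, equation \eqref{Y} gives
\begin{equation}\label{test}
\int Q\zeta=\int\Psi\Big(\frac b\lambda\zeta''+\rho_2\lambda\zeta-ia\zeta\Big)+\int\Big(\frac b\lambda g_1\zeta'-g_2\zeta\Big).
\end{equation}

\emph{Choice of $x_0$ in cases {\rm(A)} and {\rm(B)}.} Let $\delta=\lambda^{-1/\gamma}$ and $\eta^2=\cD/(\lambda\delta)$. Note that $\lambda\delta\to\infty$ and that $a\asymp\lambda$ on $[\delta,2\delta]$. This layer contains at least $\lambda\delta/2$ nonoverlapping intervals of length $1/\lambda$. On one of them, $I=[x_0,x_0+1/\lambda]$, we have $\int_I(\lambda|\Psi|^2+|H|^2+|g|^2)\lesssim\eta^2$. Therefore
\[
\int_I\big(\lambda|\Psi|+|H|+|g|\big)\lesssim\eta .
\]
By \eqref{X}, $X(x)=e^{(x-x_0)M(\lambda)}X(x_0)+O(\eta)$ on $I$. Fix $\chi\in C_c^\infty(0,1)$ and take $\zeta=\chi(\lambda(x-x_0))$. The right side of \eqref{test} is then $O(\eta)$, so
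\begin{equation}\label{window}
\Big|\int_0^1\chi(s)\big(e^{sM(\lambda)/\lambda}X(x_0)\big)_2\,ds\Big|\lesssim\lambda\eta .
\end{equation}
In the same way, \eqref{window} holds with $x_0$ replaced by some $x_1\in[L-2\delta,L-\delta]$.

\emph{Case {\rm(A)}.} By \eqref{rot}, the function tested in \eqref{window} is
\[
Q(x_0)\cos(s/c_1)-\rho_1c_1\Phi(x_0)\sin(s/c_1)+O(|X(x_0)|/\lambda).
\]
Two choices of $\chi$ separate the sine from the cosine. Thus
\[
|(\Phi,Q)(x_0)|+|(\Phi,Q)(x_1)|\lesssim\lambda\eta+\lambda^{-1}\sup|X| .
\]
Also $X(x_1)=e^{(x_1-x_0)M(\lambda)}X(x_0)+O(\norm\Psi+\norm F_\HH)$. By \eqref{rot}, the first two components of this relation give
\[
|\sin(l(x_1-x_0))|\,|(\Omega,N)(x_0)|\lesssim|(\Phi,Q)(x_0)|+|(\Phi,Q)(x_1)|+\norm\Psi+\norm F_\HH .
\]
The sine tends to $\sin(lL)\ne0$. Using \eqref{point} and absorbing the term $o(1)|X(x_0)|$, we find $|X(x_0)|\lesssim\lambda\eta+\norm F_\HH$. Since $\lambda^2\eta^2=\lambda^{1+1/\gamma}\cD$, this is \eqref{goal}.

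\emph{Case {\rm(B)}.} The function tested in \eqref{window} is $\sum_jq_je^{ik_js/\lambda}$. The four functions $e^{i\sigma_js}$ are linearly independent on $(0,1)$, so there are test functions $\chi_1,\dots,\chi_4$ biorthogonal to them. The matrix with entries $\int\chi_pe^{ik_js/\lambda}ds$ tends to the identity. Hence $|q_j|\lesssim\lambda\eta$ for all $j$. By \eqref{qlow}, $|X(x_0)|^2\lesssim\lambda^4\eta^2=\lambda^{3+1/\gamma}\cD$.

\emph{Case {\rm(C)}.} Fix an open interval $I$ on which $a\asymp1$, a point $x_0\in I$, and $\chi\in C_c^\infty(I)$ with $\int\chi=1$. On $I$ we have $Q=\sum_jq_je^{ik_j(x-x_0)}+O(\cD^{1/2})$. Take $\zeta=\chi e^{-ik_j(x-x_0)}$ in \eqref{test}. After two integrations by parts in the cross terms, the left side is $q_j+O(\lambda^{-2}|X(x_0)|+\cD^{1/2})$. The right side is $O(\lambda\cD^{1/2})$ for $j=1,2$. It is $O(\cD^{1/2})$ for $j=3,4$, because then $\rho_2\lambda-bk_j^2/\lambda=O(1)$. By \eqref{qlow}, $|X(x_0)|\lesssim\lambda\cD^{1/2}+\lambda^{-1}|X(x_0)|$, which gives \eqref{goal}.
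\end{proof}

\begin{remark}
The domain $D(\cA)$ depends on $a$. It always contains the data in $(H^2\cap H_0^1)^3\times(H_0^1)^3$ with $av\in L^2$. The bound $O(|\lambda|^{\nu(\gamma)})$ just proved for the resolvent is in the energy norm, which does not depend on $a$.
\end{remark}

\section{Limit of the decay rate}

We now look for eigenvalues close to the imaginary axis. An irregular coefficient may resonate at particular frequencies, so we bound the response of the shear angle on average over frequencies. The first step takes place in the time domain.

\begin{lemma}\label{l:pulse}
Let $\sigma\in\rr$ with $|\sigma|\ne1/c_2$. There is a constant $C$, depending only on $\rho_2$, $b$ and $\sigma$, with the following property. Let $0\le a\in L^\infty$, let $J\subset[0,L]$ be an interval, and let $m$ be real and measurable with $|m|\le\one_J$. Let $0\le h\in C_c^\infty(0,\varepsilon)$ with $\int h=1$, where $\varepsilon$ is small enough in terms of $a$ and $J$. Then the solution of
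\[
\rho_2y_{tt}-by_{xx}+ay_t=m(x)h(t+\sigma x),\qquad y|_{x=0,L}=0,\qquad y=0\ \text{ for }t<-|\sigma|L,
\]
satisfies
\[
\sup_t\big(\norm{y_t}^2+\norm{y_x}^2\big)+\iint a\,y_t^2\,dx\,dt\le C|J| .
\]
\end{lemma}

\begin{proof}
After rescaling $t$, $y$ and $a$, we may assume $\rho_2=b=1$ and $\sigma\ne\pm1$. In this proof all constants depend only on $\sigma$.

\emph{Step 1: a positive majorant.} The functions $p_\pm=\pm y_t-y_x$ solve
\begin{equation}\label{kac}
(\partial_t\pm\partial_x)p_\pm\pm\frac a2(p_+-p_-)=f_\pm,\qquad p_+=p_-\ \text{ at }x=0,L,
\end{equation}
with $f_\pm=\pm m(x)h(t+\sigma x)$. System \eqref{kac} preserves positivity. Indeed, it is transport with reflection at the ends, perturbed in the generator by a bounded matrix with nonnegative off-diagonal entries.

Let $P_\pm$ be the solution of \eqref{kac} that vanishes in the past and has both sources equal to
\[
f=\one_J(x)h(t+\sigma x).
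\]
Positivity, applied to the sum and the difference of the two solutions, gives $|p_\pm|\le P_\pm$. The sources are smooth in $t$ with values in $L^2$. So these solutions lie in $C^\infty(\rr;H^1)$, which justifies the calculations below. Set
\[
P=P_++P_-,\qquad\Gamma=P_+-P_-,\qquad W=\iint fP<\infty .
\]
Since $|y_t|\le P/2$, the energy identity for $y$ reduces the lemma to the inequality $W\lesssim|J|$. The energy identity for $P_\pm$ and the sum of the two equations give
\begin{equation}\label{cons}
\iint a\Gamma^2\le2W,\qquad P_t+\Gamma_x=2f,\qquad\Gamma|_{x=0,L}=0 .
\end{equation}

\emph{Step 2: cells of unit damping.} Divide $J$ into consecutive intervals $I_k=[x_{k-1},x_k]$, $1\le k\le r$, whose masses $\mu_k=\int_{I_k}a$ lie in $[1,2]$. If $\int_Ja<1$, use the single cell $J$ instead. Let $\ell_k=|I_k|$ and take $\varepsilon\le\min_k\ell_k$. With $K=|\sigma|+2$, put
\[
T_k=[-\sigma x_k-K\ell_k,\ -\sigma x_k+K\ell_k],\qquad B_k=T_k\times I_k .
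\]
The boxes $B_k$ do not overlap. We claim that
\begin{equation}\label{boxes}
\sum_k\frac1{\ell_k}\iint_{B_k}P\lesssim|J|+(|J|W)^{1/2}.
\end{equation}

Let $\beta_k(t)$ equal $1$ before $T_k$, decrease linearly on $T_k$, and equal $0$ afterwards. If $r=1$, put $\Theta=2\beta_1$. Otherwise set $\beta_0=\beta_1$ and $\beta_{r+1}=\beta_r$, and define for $x\in I_k$
\[
\Theta(t,x)=\beta_k(t)+(1-\vartheta_k(x))\beta_{k-1}(t)+\vartheta_k(x)\beta_{k+1}(t),\qquad\vartheta_k(x)=\frac1{\mu_k}\int_{x_{k-1}}^xa .
\]
The formulas on $I_k$ and $I_{k+1}$ agree at $x_k$. Extend $\Theta$ continuously so that it is independent of $x$ on each side of $J$. Then $\Theta$ is Lipschitz, $0\le\Theta\le2$, and $\Theta=0$ for large $t$. Moreover $-\Theta_t\ge0$ everywhere, and $-\Theta_t\ge(2K\ell_k)^{-1}$ on $B_k$.

Testing the conservation law in \eqref{cons} with $\Theta$, and using $P\ge0$, we obtain
\[
\sum_k\frac1{2K\ell_k}\iint_{B_k}P\le-\iint P\Theta_t\le4|J|+\iint\Gamma\Theta_x .
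\]
If $r=1$, the last term vanishes. Otherwise $\Theta_x=a(\beta_{k+1}-\beta_{k-1})/\mu_k$ on $I_k$. The difference $\beta_{k+1}-\beta_{k-1}$ is bounded by $1$ and is supported in an interval of length $\lesssim\ell_{k-1}+\ell_k+\ell_{k+1}$, where $\ell_0=\ell_{r+1}=0$. Hence
\[
\Big|\iint\Gamma\Theta_x\Big|^2\le\iint a\Gamma^2\cdot\sum_k\frac1{\mu_k}\int(\beta_{k+1}-\beta_{k-1})^2dt\lesssim W|J| .
\]
This proves \eqref{boxes}.

\emph{Step 3: integration along characteristics.} Fix a sign and a cell, and consider the segment $\{(\tau\pm x,x):x\in I_k\}$. Along it, $\int f\,dx\le|\sigma\pm1|^{-1}$. For almost every $\tau$, the derivative of $P_\pm$ along it is at most $\frac a2|\Gamma|+f$ in absolute value. So, with all integrals taken along the segment,
\[
\int fP_\pm\,dx\lesssim\sup P_\pm\lesssim\frac1{\ell_k}\int P\,dx+\int a|\Gamma|\,dx+1 .
\]
The segments that meet $\{f\ne0\}$ lie in $B_k$, and their parameters $\tau$ form a set of measure $\lesssim\ell_k$. Integrate over these $\tau$. Since $\iint_{B_k}a\le4K\ell_k$, we get
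\[
\iint_{\rr\times I_k}fP_\pm\lesssim\frac1{\ell_k}\iint_{B_k}P+\Big(\ell_k\iint_{B_k}a\Gamma^2\Big)^{1/2}+\ell_k .
\]
Sum over $k$ and both signs, and use \eqref{cons} and \eqref{boxes}. The result is $W\lesssim|J|+(|J|W)^{1/2}$. Hence $W\lesssim|J|$.
\end{proof}

We return to a nonzero coefficient satisfying \eqref{hardy}, and put $\tau_n=n\pi c_3/L$.

\begin{lemma}\label{l:sum}
Fix $\sigma\in\rr$ with $|\sigma|\ne1/c_2$. For every interval $J\subset[0,L]$ and every real measurable $m$ with $|m|\le\one_J$,
\[
\sum_{n:\ \tau_n\in S}\norm{G_{\tau_n}(me^{i\sigma\tau_nx})}_a^2\lesssim|J| .
\]
\end{lemma}

\begin{proof}
For $p\in\nn$ let $a_{(p)}=\min(a,p)$. Let $Y_{n,p}\in H_0^1\times L^2$ solve
\begin{equation}\label{lap}
\cL_{\tau_n-i}Y=(0,me^{i\sigma\tau_nx})
\end{equation}
with $a_{(p)}$ in place of $a$. This solution exists and is unique: \eqref{lap} is the resolvent equation of a damped string at the point $1+i\tau_n$ of the right half-plane.

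Apply Lemma~\ref{l:pulse} to $a_{(p)}$ and to the profile $-me^{-\sigma x}$, which is bounded by $e^{|\sigma|L}\one_J$. Writing $\hat f(\lambda)=\int e^{-i\lambda t}f(t)\,dt$, we find
\[
\big(-i\widehat{y_t},\ b\widehat{y_x}\big)(\tau_n-i)=\hat h(\tau_n-i)\,Y_{n,p}.
\]
Cut $[-|\sigma|L,\infty)$ into intervals of length $2L/c_3$. On each of them the functions $e^{-i\tau_nt}$ are orthogonal. Apply Bessel's inequality there to $e^{-t}(y_t,y_x,\sqrt{a_{(p)}}\,y_t)$, and add the contributions by the triangle inequality in $\ell^2$. The weight $e^{-t}$ makes the series geometric, so
\[
\sum_n|\hat h(\tau_n-i)|^2\norm{Y_{n,p}}^2_{a_{(p)}}\le C|J|,
\]
with $C$ independent of $p$ and $h$. As $\varepsilon\to0$, $\hat h(\tau_n-i)\to1$ for each $n$. By Fatou's lemma this factor can be removed.

For fixed $n$, the sequence $(Y_{n,p})_p$ is now bounded in $H^1_0\times L^2$, by the first equation of \eqref{lap}. Along a diagonal subsequence it converges weakly to some $Y_n$, and its first component converges uniformly. Since $a_{(p)}\to a$ in $L^1_{\rm loc}$, the limit solves \eqref{lap} with the coefficient $a$. Weak lower semicontinuity and Fatou's lemma give $\sum_n\norm{Y_n}_a^2\le C|J|$. We conclude by \eqref{shift}.
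\end{proof}

\begin{lemma}\label{l:avg}
Assume \eqref{mass} with $1\le\gamma\le2$. Fix $C_0>0$ and $\sigma\in\rr$ with $|\sigma|\ne1/c_2$. Put
\[
s_n(\sigma)=\sup\big\{\norm{G_\lambda(e^{ikx})}_a:\ \lambda\in S,\ |\lambda-\tau_n|\le1,\ k\in\cc,\ |k-\sigma\tau_n|\le C_0\big\}.
\]
Then $\sum_{\Lambda\le n\le2\Lambda}s_n(\sigma)^2\lesssim\Lambda^{-1/\gamma}$ for all large $\Lambda$.
\end{lemma}

\begin{proof}
Write $[m]_n=\norm{G_{\tau_n}(me^{i\sigma\tau_nx})}_a$. Fix a smooth real function $\chi$ equal to $1$ on $[0,L/4]$ and to $0$ on $[L/2,\infty)$. If $\tilde m=e^{i(k-\sigma\tau_n)x}$, then
\[
\tilde m-\tilde m(0)\chi-\tilde m(L)\chi(L-\cdot)
\]
is bounded in $H^2\cap H_0^1$. By \eqref{shift} and \eqref{forced},
\[
s_n(\sigma)\lesssim n^{-1}+[\chi]_n+[\chi(L-\cdot)]_n .
\]
The first term contributes $O(\Lambda^{-1})$ to the sum. The other two are treated alike, so we consider $[\chi]_n$.

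Let $\delta=\Lambda^{-1/\gamma}$, $\chi_\delta=\chi(\cdot/\delta)$ and $m=\chi-\chi_\delta$. Then $m$ is bounded and supported in $[\delta L/4,L/2]$. By \eqref{mass}, $\norm{\sqrt a\,m}^2\lesssim\delta^{1-\gamma}$. Also $\norm{m'}\lesssim\delta^{-1}\le\Lambda$. For $\Lambda\le n\le2\Lambda$, the first inequality of \eqref{forced} and Lemma~\ref{l:scalar} give
\[
[\chi]_n\le[m]_n+[\chi_\delta]_n\lesssim\Lambda^{-1}\delta^{(1-\gamma)/2}+\sum_{p=0}^2\big[\Lambda^{-p}\chi_\delta^{(p)}\big]_n .
\]
The three functions $\Lambda^{-p}\chi_\delta^{(p)}$ do not depend on $n$ and are supported in $[0,\delta L/2]$. They are uniformly bounded because $\Lambda\delta\ge1$. By Lemma~\ref{l:sum},
\[
\sum_{\Lambda\le n\le2\Lambda}[\chi]_n^2\lesssim\Lambda^{-1}\delta^{1-\gamma}+\delta=2\delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:eig}
Assume \eqref{mass} with $1\le\gamma\le2$. In cases {\rm(B)} and {\rm(C)} assume $c_3/c_1\notin\nn$. For every large $\Lambda$, the operator $\cA$ has an eigenvalue $\mu$ with $|\mu|\asymp\Lambda$ and $|\re\mu|\lesssim\Lambda^{-\nu(\gamma)}$.
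\end{lemma}

\begin{proof}
\emph{Step 1: a characteristic determinant.} For $\lambda\in S$ and $\xi=(0,\xi_2,0,\xi_4)^\top$, we solve \eqref{X}--\eqref{Y} with $H=0$, $g=0$, $X(0)=\xi$ and $\Psi\in H_0^1$. These conditions are equivalent to
\begin{equation}\label{fix}
X(x)=e^{xM(\lambda)}\xi-\int_0^xe^{(x-s)M(\lambda)}\mathbf e\,\Psi(s)\,ds,\qquad Y=G_\lambda Q .
\end{equation}
By \eqref{small}, the integral term contributes at most $o(1)\norm\Psi$ to $\norm{G_\lambda Q}_a$. A Neumann series therefore gives a unique solution, linear in $\xi$ and holomorphic in $\lambda$. It satisfies
\begin{equation}\label{Ybound}
\norm Y_a\le2\,\Big\|G_\lambda\sum_jq_j(\xi)e^{ik_jx}\Big\|_a\le o(1)|\xi|,
\end{equation}
where the last inequality is \eqref{small} again. In particular $X=e^{xM(\lambda)}\xi+o(1)|\xi|$ uniformly, so $\norm X\asymp|\xi|$.

Let $\Delta(\lambda)$ be the determinant of the map $(\xi_2,\xi_4)\mapsto(\Phi(L),\Omega(L))$. Lemma~\ref{l:matrix} gives
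\begin{equation}\label{det}
\Delta(\lambda)=\frac{c_1c_3}{\kappa\kappa_0}\sin\frac{\lambda L}{c_1}\,\sin\frac{\lambda L}{c_3}+o(1).
\end{equation}
In case (A) we use here that the second factor in \eqref{rot} acts on $(\xi_2,\xi_4)$ as a rotation.

If $\Delta(\lambda)=0$, choose $|\xi|=1$ with $\Phi(L)=\Omega(L)=0$. Then
\[
U=\big(\lambda^{-1}(\Phi,\Psi,\Omega),\ i(\Phi,\Psi,\Omega)\big)
\]
belongs to $D(\cA)$, and $\cA U=i\lambda U$. Since $\norm U_\HH\gtrsim1$, identity \eqref{diss} yields
\begin{equation}\label{real}
|\re(i\lambda)|\lesssim\norm Y_a^2 .
\end{equation}

\emph{Step 2: zeros near $\tau_n$.} In case (A), call every $n$ admissible. In cases (B) and (C), put $\alpha=\pi c_3/c_1$, so that $\sin\alpha\ne0$. Call $n$ admissible if $|\sin n\alpha|\ge\frac12|\sin\alpha|$. Since $|\sin\alpha|\le|\sin n\alpha|+|\sin(n+1)\alpha|$, one of any two consecutive integers is admissible.

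Fix a small radius $r_0<\min(1,\varepsilon_0)$. On the circles $|\lambda-\tau_n|=r_0$ with $n$ admissible, the main term of \eqref{det} is bounded away from zero, uniformly in $n$. It vanishes at their centres. By Rouch\'e's theorem, $\Delta$ has a zero $\lambda_n$ with $|\lambda_n-\tau_n|<r_0$ for every large admissible $n$. In cases (B) and (C) we also have $|\sin(\lambda_nL/c_1)|\gtrsim1$.

\emph{Step 3: size of the real part.} Take $\lambda=\lambda_n$. Choose $C_0$ in Lemma~\ref{l:avg} so that $|k_j-\sigma_j\tau_n|\le C_0$ for all $j$ and $n$. In case (A), \eqref{Ybound} gives
\begin{equation}\label{cA}
\norm Y_a\lesssim\sum_js_n(\sigma_j).
\end{equation}

In cases (B) and (C), the condition $\Phi(L)=0$, together with \eqref{fix} and Lemma~\ref{l:matrix}, gives $|\xi_2|\lesssim n^{-1}+\norm\Psi$. On the other hand, $\norm{G_\lambda e^{ik_jx}}_a$ is $o(1)$ for $j=1,2$ by Lemma~\ref{l:forced}, and is bounded for $j=3,4$. So \eqref{Ybound} and \eqref{qup} give $\norm\Psi\le o(1)|\xi_2|+Cn^{-1}$. Hence $|\xi_2|\lesssim n^{-1}$, and all four numbers $q_j(\xi)$ are $O(n^{-1})$. By \eqref{Ybound},
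\begin{equation}\label{cB}
\norm Y_a\lesssim n^{-1}\sum_js_n(\sigma_j)\ \text{ in case (B)},\qquad\norm Y_a\lesssim n^{-1}\ \text{ in case (C)}.
\end{equation}

In case (C), any admissible $n\in[\Lambda,2\Lambda]$ will do. In cases (A) and (B), we have $|\sigma_j|\ne1/c_2$ for all $j$, and $[\Lambda,2\Lambda]$ contains at least $\Lambda/3$ admissible integers. By Lemma~\ref{l:avg}, one of them satisfies $\sum_js_n(\sigma_j)^2\lesssim\Lambda^{-1-1/\gamma}$. Now \eqref{real}, \eqref{cA} and \eqref{cB} prove the lemma with $\mu=i\lambda_n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:low}]
Let $a\ge0$ be any locally integrable function. If the nonincreasing function $\cE_a$ does not tend to zero, there is nothing to prove. Otherwise, by Lemma~\ref{l:hardy}, $a$ is nonzero and satisfies both \eqref{hardy} and \eqref{mass} with $\gamma=2$. So it suffices to prove the second assertion for a nonzero $a$ satisfying \eqref{hardy}.

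Since $c_3/c_1=\sqrt{\kappa_0/\kappa}$, Lemma~\ref{l:eig} applies. Take an eigenvector for $\mu$ as initial datum. Then
\[
\cE_a(t)\gtrsim(1+|\mu|)^{-2}e^{2t\re\mu}\gtrsim\Lambda^{-2}\exp\big(-Ct\Lambda^{-\nu(\gamma)}\big).
\]
The choice $\Lambda=t^{1/\nu(\gamma)}$ gives the result for large $t$. Monotonicity extends it to all $t\ge1$.
\end{proof}

\begin{remark}
The proofs for case (A) also apply to the clamped Timoshenko beam with $c_1\ne c_2$. One sets $l=0$, deletes $\omega,\Omega,N$, and takes $\tau_n=n\pi c_1/L$. Then $M(\lambda)=\lambda M_0$ is a $2\times2$ matrix, and \eqref{det} has a single sine. In Lemma~\ref{l:hardy}, $Q=0$ gives $\varphi=0$ at once. In the proof of Theorem~\ref{t:up}, the point $x_0$ alone controls $X=(\Phi,Q)$. So for this beam too, the best energy decay rate over all nonnegative $a\in L^1_{\rm loc}(0,L)$ is $t^{-4/3}$.
\end{remark}

\begin{thebibliography}{99}

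\bibitem{AMA} F. Alabau-Boussouira, J. E. Mu\~noz Rivera and D. S. Almeida J\'unior, Stability to weak dissipative Bresse system, \emph{J. Math. Anal. Appl.} 374 (2011), 481--498.

\bibitem{BD} C. J. K. Batty and T. Duyckaerts, Non-uniform stability for bounded semi-groups on Banach spaces, \emph{J. Evol. Equ.} 8 (2008), 765--780.

\bibitem{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, \emph{Math. Ann.} 347 (2010), 455--478.

\bibitem{CC} C. Castro and S. J. Cox, Achieving arbitrarily large decay in the damped wave equation, \emph{SIAM J. Control Optim.} 39 (2001), 1748--1755.

\bibitem{dL} P. R. de Lima, Lack of exponential stability for thermoelastic Timoshenko and Bresse systems with full homogeneous Dirichlet boundary conditions, arXiv:2610.15890 (2026).

\bibitem{FM} L. H. Fatori and R. N. Monteiro, The optimal decay rate for a weak dissipative Bresse system, \emph{Appl. Math. Lett.} 25 (2012), 600--604.

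\bibitem{FHS} P. Freitas, N. Hefti and P. Siegl, The damped wave equation with singular damping, \emph{Proc. Amer. Math. Soc.} 148 (2020), 4273--4284.

\bibitem{FST} P. Freitas, P. Siegl and C. Tretter, The damped wave equation with unbounded damping, \emph{J. Differential Equations} 264 (2018), 7023--7054.

\bibitem{Kac} M. Kac, A stochastic model related to the telegrapher's equation, \emph{Rocky Mountain J. Math.} 4 (1974), 497--509.

\bibitem{KW} P. Kleinhenz and R. P. T. Wang, Sharp polynomial decay for polynomially singular damping on the torus, arXiv:2210.15697 (2022).

\bibitem{NW} N. Noun and A. Wehbe, Stabilisation faible interne locale de syst\`eme \'elastique de Bresse, \emph{C. R. Math. Acad. Sci. Paris} 350 (2012), 493--498; arXiv:1202.3951.

\end{thebibliography}
\end{document}
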